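# Dynamic Contextual Pricing with an Unknown Link and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who observes each customer's covariates, posts a price, and learns only whether a sale occurs. Valuations follow the transformation model $V=g(\theta_0^\top X+Z)$, in which the coefficients $\theta_0$, the monotone link $g$ and the distribution of $Z$ are all unknown. This model contains the linear, log-linear and proportional hazards models of the pricing literature, each of which fixes either the link or the noise distribution. We show that its minimax regret over $n$ customers is of order $n^{5/7}$, up to logarithmic factors. The upper bound is $\tilde O(d^{2/7}n^{5/7})$ for i.i.d. covariates in $\mathbb R^d$, with no smoothness, curvature or identifiability assumption. The lower bound holds even with a known scalar index, a Lipschitz link and a bounded noise density.

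## 1 Introduction

A platform that personalizes prices needs a model of how a customer's context affects her willingness to pay. Shah, Blanchet and Johari (2019) showed that the residual distribution in such a model can be left unspecified and learned from purchase decisions. They still had to choose a scale on which the covariate effect and the residual add. They chose the logarithm, and conjectured that the linear scale leads to a different regret rate. Most later work uses the linear scale. A seller seldom knows which scale is right, so we ask what it costs to learn the scale as well.

Our model has three features. *First*, feedback is a single bit per customer. *Second*, the residual distribution is arbitrary. *Third*, the valuation is an arbitrary nondecreasing function, called the link, of a linear index plus the residual. This is the transformation model of econometrics (Han, 1987; Horowitz, 1996).

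When revenue has no special shape, the optimal regret exponent is $2/3$ without covariates. It is also $2/3$ in the linear model with unknown noise, and in the proportional hazards model, which has an unknown link and known noise. A generic bandit argument gives $3/4$ when both are unknown. We prove that the correct exponent is $5/7$.

The difficulty is that the two unknown functions can hide each other. A small change in the link may leave every purchase probability unchanged, and so may a small change in the noise. Together they can make one price profitable for one type of customer. At price resolution $1/m$, about $\sqrt m$ such opportunities can be planted without interfering, and each takes about $m$ price tests to find.

Our main observation is that about $m^{3/2}$ tests also suffice. A successful test identifies a revenue target, a price and a demand level. Given $\ell$ successes, one of two things happens:

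- Recombining their prices and demand levels meets many other targets.
- The successes can be recovered from their three unordered lists of coordinates. Such configurations are rare, and counting them confines further successes to about $(m/\ell)^2$ candidate prices per target.

Summing $\min\{m,(m/\ell)^2\}$ over $\ell$ gives order $m^{3/2}$. A test uses about $m^2$ customers and loses about $1/m$ on each. The regret is therefore about $m^{5/2}+n/m$, which is of order $n^{5/7}$ at $m=n^{2/7}$.

### 1.1 Related work

**Non-contextual dynamic pricing.** Kleinberg and Leighton (2003) obtained the exponent $2/3$ for general demand, and $1/2$ when revenue has a unique, curved peak. Our lower bound builds on their equal-revenue construction.

**Contextual dynamic pricing.** Table 1 lists the closest results.

1. Javanmard and Nazerzadeh (2019) obtain logarithmic regret for linear valuations with known log-concave noise.
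2. Shah et al. (2019) obtain $\tilde O(\sqrt n)$ regret for the exponential link with unknown noise, under a quadratic condition on revenue.
3. For the identity link with unknown noise, Xu and Wang (2022) prove an upper bound with exponent $3/4$ and a lower bound with exponent $2/3$. Tullii et al. (2024) attain $2/3$ for a Lipschitz noise distribution function. Xu and Wang (2026) attain it for discontinuous demand with well-conditioned covariates. Smoothness permits faster rates (Fan et al., 2026; Gong et al., 2026).
4. Choi et al. (2023) attain the exponent $2/3$ in the Cox proportional hazards model.

We know of no earlier regret analysis for the model in which both functions are unknown. The natural baseline follows the approach of Xu and Wang (2022): run Exp4 with $m$ prices over policies that are step functions of a linear index. This gives $\tilde O(\sqrt{nm(m+d)}+n/m)$, which has exponent $3/4$ for fixed $d$.

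| | Link | Noise law | Main further condition | Exponent |
|---|---|---|---|---|
| Shah et al. (2019) | exponential | unknown | quadratic revenue peak | $1/2$ |
| Choi et al. (2023) | unknown | extreme value | regularity conditions | $2/3$ |
| Tullii et al. (2024) | identity | unknown | bounded density | $2/3$ |
| Xu and Wang (2026) | identity | unknown | well-conditioned covariates | $2/3$ |
| This paper | unknown | unknown | i.i.d. covariates | $5/7$ |

*Table 1: Regret exponents under binary feedback.*

**Learning techniques.** Our price tests use Exp4.P (Beygelzimer et al., 2011). Our counting step is an elementary form of the container method (Kleitman and Winston, 1982), proved by a halving argument as in Littlestone (1988). The exchange argument behind it is the cancellation property of additive representations (Scott, 1964). The hidden perturbation in our lower bound resembles Erickson's (1999) adversary for linear decision trees.

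## 2 Preliminaries

### 2.1 Model

At time $t=1,\dots,n$, a customer arrives with covariates $X_t\in\mathbb R^d$ and valuation
$$V_t=g(\theta_0^\top X_t+Z_t).$$
The seller sees $X_t$, posts $p_t\in[0,1]$, observes $Y_t=\mathbf 1\{V_t\ge p_t\}$ and earns $p_tY_t$. The price may depend on $X_t$, on past observations and on private randomness.

**A1.** The sequences $\{X_t\}$ and $\{Z_t\}$ are i.i.d. and independent of each other. Their distributions and the vector $\theta_0$ are unknown and arbitrary.

**A2.** The unknown link $g:\mathbb R\to[0,1]$ is nondecreasing and right-continuous.

We write $[m]=\{1,\dots,m\}$. The notation $\tilde O$ hides absolute constants and fixed powers of $\ln n$. The letter $c$ denotes a sufficiently large absolute constant.

### 2.2 The oracle and regret

Let $u(x)=\theta_0^\top x$. Define demand, revenue and optimal revenue by
$$D(p,u)=\mathbb P(g(u+Z)\ge p),\qquad r(p,u)=pD(p,u),\qquad r^*(u)=\max_p r(p,u).$$
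All three are nondecreasing in $u$. We write $D(p,x)$ for $D(p,u(x))$, and likewise for $r$ and $r^*$.

The oracle knows $\theta_0$, $g$ and the law of $Z$. Regret against it is
$$R_n=\sum_{t=1}^n\big(r^*(X_t)-r(p_t,X_t)\big).$$
Every summand is nonnegative, and $\mathbb E[R_n]$ is the expected revenue lost.

### 2.3 Additive structure

For $p\in(0,1]$ and $y\in(0,1)$, put
$$\lambda(p)=\inf\{s:g(s)\ge p\}\in[-\infty,\infty],\qquad q(y)=-\max\{z:\mathbb P(Z\ge z)\ge y\}.$$
By A2, $D(p,u)=\mathbb P(Z\ge\lambda(p)-u)$. Hence
$$D(p,u)\ge y\iff\lambda(p)+q(y)\le u.\tag{1}$$

The function $D(p,\cdot)$ is also right-continuous. So every set $\{x:D(p,x)\ge y\}$ belongs to the class $\mathcal H$ consisting of the closed halfspaces, the empty set and $\mathbb R^d$. This class has VC dimension $d+1$.

### 2.4 Connection to assumptions in Shah et al. (2019)

After valuations are scaled to $[0,1]$, their model is the case of a truncated exponential link. A truncated identity link gives the linear model. An arbitrary link with extreme-value or logistic noise gives proportional hazards or proportional odds, respectively.

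We drop their compactness assumptions on $X$, $Z$ and $\theta_0$, and their quadratic revenue condition. The last of these is what permits their $\sqrt n$ rate, which is unattainable without it even when there are no covariates.

## 3 Pricing policy

The policy never estimates $\theta_0$, $g$ or the noise law. It maintains a *default price* $\pi(x)$ and a *claimed revenue* $\rho(x)$, which is approximately a lower bound on $r(\pi(x),x)$. It clusters customers by claimed revenue, and looks for a price that supports a higher claim on part of each cluster.

Let $\varepsilon$ be the largest integer power of $2$ not exceeding $(d/n)^{2/7}$. We assume $\varepsilon\le1/8$, since otherwise our regret bound is trivial. We describe two subroutines and then the full policy.

### 3.1 Probing a price

The subroutine $\mathrm{Probe}(B,p,y,\eta)$ finds where in a set $B$ the demand at price $p$ is at least $y$. It acts only on customers in $B$. Let $N=\lceil c\,d\eta^{-2}\ln n\rceil$.

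1. Post the default price to $N$ customers. For each subset of their covariates cut out by $\mathcal H$, keep one representative $A\in\mathcal H$.
2. Run Exp4.P on $N$ further customers, with confidence parameter $n^{-5}$ and two actions. Action *try* posts $p$ and has reward $Y_t$. Action *skip* posts the default price and has the artificial reward $y$. The experts are the rules "try on $A$", together with the uniformly random rule.
3. Let $\bar w(x)$ be the average, over these $N$ steps, of the probability with which Exp4.P would try at $x$. Return
$$\hat\Phi=\frac1N\sum_{\text{tries}}(Y_t-y),\qquad \hat A=\{x\in B:\bar w(x)\ge1/2\}.$$

### 3.2 Searching a colored graph

A *colored graph* is a set $\mathcal E\subseteq[m]^2$ of edges, each with one of $C\le m$ colors, in which edges of the same color share neither a row nor a column. In our application, rows are prices, columns are demand levels and colors are clusters.

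A *query* of an edge reports whether it is *strong* and whether it is *acceptable*. Repeated queries are answered from memory. The aim is to find an acceptable edge in most colors that have a strong edge.

Call a set of edges *rigid* if its colors are distinct and no other set of edges has the same multisets of rows, of columns and of colors. For an integer $\ell\ge1$, put
$$N_\ell=30Cm^2/\ell^2 .$$
Let $W(\sigma)$ count the orderings of rigid $\ell$-element sets that begin with the sequence $\sigma$. The *$\ell$-containers* are the sets
$$K_\sigma=\{e\in\mathcal E: W(\sigma e)>W(\sigma)/N_\ell\},$$
where $\sigma$ ranges over sequences of fewer than $\ell$ edges. They depend only on the colored graph.

The subroutine $\mathrm{Search}(\mathcal E,v)$ takes a tolerance $0<v\le C$, with $m$ a power of two. Set
$$\tau=m^{3/2}C^{1/2}v^{-3/2},\qquad b=\lceil c\ln n\rceil .$$
It keeps a list $L$ with at most $a$ edges of each color. Initially $L=\mathcal E$ and $a=m$.

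A color is *solved* when a query finds an acceptable edge of that color. Colors may also be *abandoned*. After each batch of queries and each abandonment, solved and abandoned colors are deleted from all lists and are not queried again.

While $a>\tau$, run the following *stage*. Put
$$L'=\emptyset,\qquad \ell=\Big\lceil m\sqrt{60bC/(va)}\Big\rceil,\qquad s=\lceil128\,\ell\ln m\rceil,$$
and repeat these three steps $b$ times.

1. **Sample.** Store $L$ in an array with $a$ slots for each of the $C$ colors, some possibly empty. Draw $\lceil4saC/v\rceil$ slots uniformly with replacement, and query their edges as one batch. Keep the first $s$ strong draws. If there are fewer than $s$, skip steps 2 and 3.
2. **Compress.** Take an $\ell$-container $K$ that holds the most kept draws. Abandon the colors with more than $N_\ell/v$ edges in $K$. Move $L\cap K$ to $L'$.
3. **Recombine.** The *grid* of the kept draws consists of the edges of $\mathcal E$ whose row occurs among the draws and whose column occurs among the draws. Abandon the colors with more than $s^2/v$ grid edges. Query the remaining grid edges as one batch.

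End the stage by replacing $L$ with $L'$ and $a$ with $a/2$. Once $a\le\tau$, query all of $L$ and stop.

### 3.3 The full policy

Start with $\pi\equiv0$ and $\rho\equiv0$. For each resolution $m=8,16,\dots,1/\varepsilon$, make six *passes*, each consisting of $\lceil16\ln n\rceil$ *sweeps*. Any customer not assigned to a probe receives the default price, as does every customer after the last pass. A sweep has four steps.

**1. Form clusters.** For $0\le i<m$, let $B_i$ be the set of $x$ with $\rho(x)=i/m$ whose claim has not yet been raised in this pass. Measure the frequencies of these sets on $\lceil c\,\varepsilon^{-1}\ln n\rceil$ arrivals. Drop the clusters with frequency below $\varepsilon$. Group the rest by frequency in $[w,2w)$, for $w=\varepsilon,2\varepsilon,\dots,1$. A group of $C$ clusters satisfies $Cw\le1$.

**2. Search.** For each group and each $\beta\in\{1/4,1/8,\dots\}$ with $\beta\ge\varepsilon m$, set
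$$v=\frac{\varepsilon m}{\beta w}.$$
If $v>C$, skip this search. Otherwise run $\mathrm{Search}(\mathcal E,v)$, where the edges of color $i$ are the coordinatewise minimal pairs $(k,j)\in[m]\times[m-1]$ with $kj\ge(i+3)m$.

This is a colored graph. Distinct minimal pairs share no coordinate. Minimality also gives $kj<(i+4)m$, so no pair has two colors. Note that $j\ge3$ on every edge.

To query an edge $(k,j)$ of color $i$, run $\mathrm{Probe}(B_i,k/m,h/m,\beta/(8m))$ for $h=j-1,j,j+1$, obtaining $\hat\Phi_h$. Declare the edge
$$\text{strong if } m(\hat\Phi_j-\hat\Phi_{j+1})\ge\tfrac54\beta,\qquad \text{acceptable if } m(\hat\Phi_{j-1}-\hat\Phi_j)\ge\tfrac34\beta .$$
Within a batch, the clusters run their probes concurrently, each on its own arrivals.

**3. Certify.** After each search, take one discovered acceptable edge $(k,j)$ for each solved color $i$. Concurrently over these colors, run
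$$\mathrm{Probe}\Big(B_i,\ \frac km,\ \frac{j-2}m,\ \frac{\varepsilon}{4Cw}\Big).$$
Record the returned set $\hat A\subseteq B_i$ together with the price $k/m$.

**4. Update.** At the end of the sweep, raise $\rho(x)$ by $1/m$ for every $x$ that lies in a recorded set. Let $\pi(x)$ be the price attached to the first such set.

## 4 Regret analysis

The following two theorems determine the minimax exponent. They are proved in Appendices A–C.

**Theorem 1.** *Under A1 and A2, the policy of Section 3 satisfies*
$$\mathbb E[R_n]=\tilde O\big(d^{2/7}n^{5/7}\big),$$
*uniformly over $\theta_0$, $g$ and the distributions of $X$ and $Z$.*

**Theorem 2.** *For every $n$ and every policy, some instance satisfying A1 and A2 has*
$$\mathbb E[R_n]\ge n^{5/7}/1000 .$$
*The instance can be taken with $d=1$, $\theta_0=1$, a known covariate distribution on $[0,1]$, a $4$-Lipschitz link, and noise on $[0,3]$ with density at most $20$.*

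First, learning both functions is polynomially harder than pricing in the linear or Cox models of Table 1. This cost is present even when the index is known.

Second, a Lipschitz link and a bounded noise density do not improve the exponent. The upper bound allows jumps and atoms, while the lower bound needs neither in $g$ or $Z$.

Finally, Theorem 1 is a statistical result. The policy enumerates containers and halfspaces, so it does not run in polynomial time. We do not claim that the factor $d^{2/7}$ is optimal, and we do not determine the rate for links whose slope is bounded away from zero.

## Appendix A: Proof of Theorem 1

We state three lemmas, deduce the theorem, and prove the lemmas in Appendix B.

The first says that a probe is accurate and loses little against its artificial reward.

**Lemma 1.** *Let $\mathbb P(X\in B)>0$, $y\in(0,1]$ and $1/n\le\eta\le1$. Write $\mathbb E_B$ for expectation given $X\in B$, and put*
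$$D=D(p,X),\qquad \Phi=\mathbb E_B(D-y)_+,\qquad A^*=\{x:D(p,x)\ge y\}.$$
*With probability $1-O(n^{-5})$, $\mathrm{Probe}(B,p,y,\eta)$ satisfies:*

- *(a) $|\hat\Phi-\Phi|\le\eta$;*
- *(b) $\mathbb E_B\big[|D-y|\,\mathbf 1\{X\in\hat A\triangle A^*\}\big]\le\eta$;*
- *(c) $\sum_{\text{tries}}(y-D(p,X_t))\le\eta N$.*

The second is the combinatorial core. With $C=m$ and $v$ equal to $m$ over a power of $\ln n$, it solves all but a small fraction of the colors that have a strong edge, using $\tilde O(m^{3/2})$ queries.

**Lemma 2.** *Let $2\le m\le n$. Given real numbers $\lambda_k,q_j,u_i$, call an edge $(k,j)$ of color $i$ active if $\lambda_k+q_j\le u_i$. Suppose the query answers are fixed in advance, every strong edge is active, and every active edge is acceptable. Then, with probability $1-\tilde O(n^{-3})$, $\mathrm{Search}(\mathcal E,v)$:*

- *(a) uses $\tilde O(1)$ batches, each with $\tilde O(\tau)$ queries per color;*
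- *(b) leaves unsolved at most $\tilde O(v)$ of the colors that have a strong edge.*

The third measures the progress of a sweep. Call $x$ *deficient* in a pass if $r^*(x)>\rho(x)+6/m$ when the pass starts. Let $\mu$ be the probability that $X$ is deficient and has not yet been raised in the pass. Define the *overstatement*
$$\Omega=\mathbb E\big(\rho(X)-r(\pi(X),X)\big)_+ .$$

**Lemma 3.** *Conditionally on the past, with probability $1-\tilde O(n^{-3})$, a sweep at resolution $m$:*

- *(a) lasts $\tilde O(d\,m^{3/2}\varepsilon^{-2})$ rounds;*
- *(b) increases $\Omega$ by at most $\tilde O(\varepsilon)$;*
- *(c) replaces $\mu$ by at most $\frac{15}{16}\mu+\tilde O(\varepsilon m)$;*
- *(d) uses only probes that satisfy Lemma 1, have $\eta\le1/m$, and have $py\ge\rho$ on their cluster.*

**Proof of Theorem 1.** There are $\tilde O(1)$ sweeps. We work on the event that all of them satisfy Lemma 3. Its complement contributes $\tilde O(n^{-2})$ to the expected regret.

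*Accuracy of the claims.* By (b), $\Omega=\tilde O(\varepsilon)$ at all times. Say that a pass *misses* $x$ if $x$ is deficient in that pass and is not raised. Iterating (c) over the sweeps shows that a pass at resolution $m$ misses a set of probability $\tilde O(\varepsilon m)$.

If $x$ has never been missed, then $r^*(x)-\rho(x)\le12/m$ when resolution $m$ begins. This is clear for $m=8$. Each pass either finds the difference at most $6/m$ or lowers it by $1/m$. After six passes it is at most $6/m=12/(2m)$, which completes the induction.

Since $\rho$ never decreases, a point first missed at resolution $m'$ has difference at most $12/m'$ from then on. Throughout resolution $m$ we therefore have
$$\mathbb E\big(r^*(X)-\rho(X)\big)_+\le\frac{12}m+\sum_{m'\le m}\frac{12}{m'}\,\tilde O(\varepsilon m')=\tilde O(1/m).$$
Thus the function
$$e(x)=\big(r^*(x)-\rho(x)\big)_++\big(\rho(x)-r(\pi(x),x)\big)_+$$
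has mean $\tilde O(1/m)$ during resolution $m$, and mean $\tilde O(\varepsilon)$ after the last pass.

*Summing the regret.* By (a), all passes end within $\tilde O(d\varepsilon^{-7/2})=\tilde O(n)$ rounds. Regret increments are nonnegative, so we may extend the run to a deterministic horizon $n'=\tilde O(n)$, with $n'\ge n$, by which all passes have ended.

Let $e_t$ be the function $e$ in force at time $t$. A round with the default price has regret at most $e_t(X_t)$. By (d), a round in which a probe tries $p$ has regret at most
$$e_t(X_t)+p\big(y-D(p,X_t)\big).$$
By Lemma 1(c), the second terms sum to at most $1/m$ times the number of rounds at resolution $m$.

The function $e_t$ is bounded and is determined by the past. By Azuma's inequality, with probability $1-n^{-3}$, the sum $\sum_{t\le n'}e_t(X_t)$ exceeds the sum of its conditional means by at most $\tilde O(\sqrt n)$. Hence
$$\mathbb E[R_n]=\tilde O\Big(\sum_m\frac{d\,m^{3/2}\varepsilon^{-2}}m+n\varepsilon+\sqrt n\Big)=\tilde O\big(d\varepsilon^{-5/2}+n\varepsilon\big)=\tilde O\big(d^{2/7}n^{5/7}\big).\qquad\blacksquare$$

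## Appendix B: Proofs of the lemmas used in Theorem 1

### Proof of Lemma 1

We use two published results.

- For a class of VC dimension $d+1$, $N$ points have at most $(N+1)^{d+1}$ labelings. With probability $1-\delta$, every member that agrees with a fixed member on $N$ i.i.d. points differs from it on a set of probability $O((d\ln N+\ln(1/\delta))/N)$ (Blumer et al., 1989).
- Consider two actions, rewards in $[0,1]$, and $M$ experts that include the uniform expert, with $\ln(M/\delta)\le2N$. With probability $1-\delta$, Exp4.P earns within $6\sqrt{2N\ln(M/\delta)}$ of the best expert over $N$ rounds (Beygelzimer et al., 2011).

Apply both with $\delta=n^{-5}$. Apply Hoeffding's inequality to the rewards of the expert that represents $A^*$. For large $c$, these give $\hat\Phi\ge\Phi-\eta/4$.

By Azuma's inequality, $\hat\Phi$ is within $\eta/4$ of each of
$$\mathbb E_B[\bar w(X)(D-y)]\qquad\text{and}\qquad\frac1N\sum_{\text{tries}}\big(D(p,X_t)-y\big).$$
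The first quantity is at most $\Phi$, which gives (a). The second is at least $\Phi-\eta/2\ge-\eta$, which gives (c). Finally,
$$\mathbb E_B\big[|D-y|\,|\bar w-\mathbf 1_{A^*}|\big]=\Phi-\mathbb E_B[\bar w(D-y)]\le\eta/2 .$$
Within $B$ we have $|\bar w-\mathbf 1_{A^*}|\ge1/2$ on $\hat A\triangle A^*$, which gives (b). $\blacksquare$

### Proof of Lemma 2

We first establish two claims.

**Claim 1.** *There are at most $m^{2\ell}$ $\ell$-containers, each with at most $N_\ell$ edges. For every rigid set, some container holds all but fewer than $\ell$ of its edges.*

There are at most $\sum_{h<\ell}m^{2h}\le m^{2\ell}$ sequences $\sigma$. The size bound follows from $\sum_eW(\sigma e)=W(\sigma)$.

A rigid set is determined by its colors and its multisets of rows and columns. No rigid set has more than $C\le m$ edges, so $W(\emptyset)=0$ if $\ell>m$. For $\ell\le m$,
$$W(\emptyset)\le\ell!\binom C\ell\binom{m+\ell-1}\ell^2\le C^\ell\Big(\frac{2em}\ell\Big)^{2\ell}<N_\ell^\ell .$$

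Subsets of a rigid set are rigid, because an alternative to a subset could be substituted into the whole set.

Now let $M$ be rigid, and start with the empty sequence $\sigma$. While $M$ has an edge outside both $\sigma$ and $K_\sigma$, append that edge to $\sigma$. Each appended edge $e$ satisfies $W(\sigma e)\le W(\sigma)/N_\ell$. If $\sigma$ reached length $\ell$, we would have $1=W(\sigma)\le W(\emptyset)/N_\ell^\ell<1$. So the process stops earlier, with $M\subseteq\sigma\cup K_\sigma$. This proves Claim 1.

**Claim 2.** *Let $P$ be a nonempty set of active edges. Draw $e_1,\dots,e_s$ independently and uniformly from $P$, where $s=\lceil128\,\ell\ln m\rceil$. With probability at least $1/8$, at least one of the following holds:*

- *(i) for at least $|P|/8$ edges of $P$, the grid of the draws contains an active edge of the same color;*
- *(ii) every container that holds the most draws contains at least $|P|/8$ edges of $P$.*

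Call an index $h$ *covered* if the grid of the other $s-1$ draws contains an active edge with the color of $e_h$. The probability $\gamma$ of this event does not depend on $h$.

Suppose $\gamma\ge1/4$. Consider the fraction of edges of $P$ whose color has an active edge in the grid of $e_1,\dots,e_{s-1}$. This fraction lies in $[0,1]$ and has mean $\gamma$. It is therefore at least $1/8$ with probability at least $1/8$, which gives (i).

Suppose instead that $\gamma<1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $s/2$ uncovered indices. Let $M$ be the set of their edges. Two draws of the same color cover each other, so these edges have distinct colors.

We show that $M$ is rigid. Suppose $M'\ne M$ has the same multisets of rows, columns and colors. Give each edge the slack $u_i-\lambda_k-q_j$. The nonempty sets $M\setminus M'$ and $M'\setminus M$ have equal total slack. This total is nonnegative because the edges of $M$ are active. So some $e'\in M'\setminus M$ is active.

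Let $e\in M$ have the color of $e'$. Distinct edges of one color share neither row nor column. The row and the column of $e'$ therefore come from edges of $M$ other than $e$. This makes the index of $e$ covered, a contradiction.

By Claim 1, some container now holds at least $s/2-\ell\ge s/4$ draws. By Hoeffding's inequality and a union bound, the probability that a container with fewer than $|P|/8$ edges of $P$ holds this many draws is at most
$$m^{2\ell}e^{-s/32}\le m^{-2\ell}\le1/4 .$$
Thus (ii) holds with probability at least $1/4$. This proves Claim 2.

*List sizes.* Each repetition adds at most $N_\ell/v$ edges of any color to $L'$. The choice of $\ell$ gives $bN_\ell/v\le a/2$. So the bound of $a$ edges per color is preserved from stage to stage. There are at most $\log_2m$ stages, and hence $\tilde O(1)$ batches.

*Queries.* Since $v\le C\le m$ and $a\le m$, we have $\tau\ge1$ and $s=\tilde O\big(m\sqrt{C/(va)}\big)$. In the sampling step, the number of draws of a given color is binomial with mean at most
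$$4sa/v+1=\tilde O\big(m\sqrt{Ca}\,v^{-3/2}\big)+1=\tilde O(\tau).$$
A Chernoff bound makes all these counts $\tilde O(\tau)$ with the required probability.

In the recombination step we have $a>\tau$. So each color receives at most
$$\frac{s^2}v=\tilde O\Big(\frac{m^2C}{v^2\tau}\Big)=\tilde O\Big(\frac vm\,\tau\Big)=\tilde O(\tau)$$
queries. The last batch has at most $\tau$ queries per color. This proves (a).

*Unsolved colors.* Let $P$ be the set of strong edges in $L$ at the start of a repetition. Within a stage, $P$ only shrinks.

Suppose $|P|>v$. The number of strong draws is then binomial with mean at least $4s$. By Chebyshev's inequality, it is at least $s$ with probability at least $1/2$. Conditionally on this event, the kept draws are independent and uniform on $P$, so Claim 2 applies.

In case (i), the colors concerned are solved or abandoned, because active edges are acceptable. In case (ii), the edges in the chosen container leave $L$. So, conditionally on the past, $|P|$ falls by at least one eighth with probability at least $1/16$.

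Since $|P|\le m^2$, after $b$ repetitions we have $|P|\le v$ with probability at least $1-n^{-3}$. Discarding $L$ at the end of the stage then removes a strong edge from at most $v$ of the remaining colors.

A container has at most $N_\ell$ edges and a grid has at most $s^2$. So each repetition abandons at most $2v$ colors. In total, $\tilde O(v)$ colors are abandoned or lose a strong edge while unsolved. Any other unsolved color with a strong edge keeps that edge until the last batch, which solves it. This proves (b). $\blacksquare$

### Proof of Lemma 3

By Chernoff bounds, every dropped cluster has probability at most $2\varepsilon$, and every cluster in group $w$ has probability in $[w/2,4w]$.

Each probe uses fresh arrivals from a fixed cluster. In each search, we may therefore draw in advance the outcomes of the three probes attached to every edge. There are $\tilde O(m^2)$ probes in the sweep, counting those never run, and all have $\eta\ge\varepsilon/8\ge1/n$. We work on the event that all of them satisfy Lemma 1.

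*The queries satisfy Lemma 2.* Put
$$G_i(k,h)=\mathbb P\big(D(k/m,X)\ge h/m\mid X\in B_i\big).$$
As a function of the level $y$, the quantity $\Phi$ of Lemma 1 equals $\int_y^1\mathbb P(D\ge y'\mid X\in B_i)\,dy'$. So Lemma 1(a) gives
$$G_i(k,h+1)-\frac\beta4\le m(\hat\Phi_h-\hat\Phi_{h+1})\le G_i(k,h)+\frac\beta4 .$$
For an edge $(k,j)$ of color $i$, it follows that
$$G_i(k,j+1)\ge2\beta\ \Rightarrow\ \text{strong}\ \Rightarrow\ G_i(k,j)\ge\beta\ \Rightarrow\ \text{acceptable}\ \Rightarrow\ G_i(k,j-1)\ge\frac\beta2 .\tag{2}$$

Let $u_i=\max\{z:\mathbb P(u(X)\ge z\mid X\in B_i)\ge\beta\}$. By (1),
$$G_i(k,j)\ge\beta\iff\lambda(k/m)+q(j/m)\le u_i .$$
Infinite values of $\lambda(k/m)$ can be replaced by finite values of large magnitude without changing these finitely many comparisons. Thus Lemma 2 applies, and we assume its conclusions in every search.

*Proof of (d).* Every probe attached to an edge $(k,j)$ of color $i$ has
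$$py\ge\frac{k(j-2)}{m^2}\ge\frac{i+1}m .\tag{3}$$
Query probes have accuracy $\beta/(8m)$. A search is run only if $v\le C$, so certification probes have accuracy
$$\frac\varepsilon{4Cw}\le\frac\beta{4m}.\tag{4}$$

*Proof of (a).* A query uses $\tilde O(dm^2\beta^{-2})$ arrivals from its cluster. Since $Cw\le1$,
$$\tau/w=(Cw)^{1/2}(\beta/\varepsilon)^{3/2}\le(\beta/\varepsilon)^{3/2}.$$
By a Chernoff bound on the arrivals, a batch lasts
$$\tilde O\big(dm^2\beta^{-2}\,\tau/w\big)=\tilde O\big(dm^2\beta^{-1/2}\varepsilon^{-3/2}\big)=\tilde O\big(dm^{3/2}\varepsilon^{-2}\big)$$
rounds, where the last step uses $\beta\ge\varepsilon m$. A certification lasts $\tilde O(dC^2w\varepsilon^{-2})=\tilde O(dm\varepsilon^{-2})$ rounds. There are $\tilde O(1)$ batches and certifications, and forming the clusters takes $\tilde O(1/\varepsilon)$ rounds.

*Proof of (b).* By (3), wherever a recorded price $k/m$ is adopted, the new overstatement is at most $\big((j-2)/m-D(k/m,x)\big)_+$. By Lemma 1(b), one recorded set contributes at most $4w\cdot\varepsilon/(4Cw)=\varepsilon/C$ to $\Omega$. Each search therefore contributes at most $\varepsilon$.

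*Proof of (c).* Let $\beta_i$ be the conditional probability of being deficient in $B_i$, so that $\mu=\sum_i\mathbb P(X\in B_i)\beta_i$. If $\beta_i>0$, assign to the cluster the power of two $\beta$ with $2\beta<\beta_i\le4\beta$. Dropped clusters, and clusters whose assigned value is below $\varepsilon m$, contribute at most $6\varepsilon m$ to $\mu$.

Consider any other cluster, and the search for its group at its assigned $\beta$. We show that its color has a strong edge if this search is run. Let
$$u'=\max\{z:\mathbb P(u(X)\ge z\mid X\in B_i)\ge2\beta\}.$$
Then $\mathbb P(u(X)>u'\mid X\in B_i)\le2\beta<\beta_i$, so some deficient point of $B_i$ has index at most $u'$. By monotonicity, some price $p$ satisfies $pD(p,u')>(i+6)/m$.

Put $k'=\lfloor mp\rfloor$ and $j'=\lfloor mD(p,u')\rfloor-1$. Then
$$k'j'\ge(mp-1)\big(mD(p,u')-2\big)\ge(i+3)m .$$
So color $i$ has an edge $(k,j)\le(k',j')$. This edge satisfies $D(k/m,u')\ge(j+1)/m$, and hence $G_i(k,j+1)\ge2\beta$. By (2), it is strong.

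By Lemma 2, at most $\tilde O(v)$ of the clusters assigned to this search remain unsolved. The same bound holds if the search is skipped, since then $C<v$. These clusters contribute at most $\tilde O(v)\cdot4w\cdot4\beta=\tilde O(\varepsilon m)$ to $\mu$, and there are $\tilde O(1)$ searches.

Finally, suppose the cluster is solved, with acceptable edge $(k,j)$. By (2), the set
$$U=\{x\in B_i:D(k/m,x)\ge(j-1)/m\}$$
has conditional probability at least $\beta/2$. Within $B_i$, both $U$ and the deficient set are upper sets of the index $u$. They are therefore nested, and their intersection has conditional probability at least $\beta/2$.

On $U$, demand exceeds the certification level by at least $1/m$. By Lemma 1(b) and (4), $U\setminus\hat A$ has conditional probability at most $\beta/4$. So deficient points of conditional probability at least $\beta/4\ge\beta_i/16$ are raised. Summing over the clusters proves (c). $\blacksquare$

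## Appendix C: Proof of Theorem 2

**The instances.** Let $C=\lceil(3n)^{1/7}\rceil\ge2$ and $m=4C^2$. Take $\theta_0=1$ and $X=i+1/2$, where the customer type $i$ is uniform on $[C]$. We rescale at the end.

An instance is indexed by integers $k_1,\dots,k_C\in\{m+1,\dots,2m\}$ with
$$|k_a-k_b|\ge C\quad\text{for all }a\ne b.\tag{5}$$
Put $K=\{k_i:i\in[C]\}$ and $J=\{k_i-i-1:i\in[C]\}$.

Let $S$ be a nonnegative integer random variable with $\mathbb P(S\ge j)=e^{-j/m}$ for $0\le j\le2m$. Spread the tail mass $e^{-2}$ evenly over $\{2m,\dots,3m-1\}$. With $U$ independent and uniform on $[0,0.05]$, set
$$Z=S+0.3\cdot\mathbf 1\{S\in J\}+U .$$

Let $P_k=e^{k/m-3}$ for $0\le k\le2m$, and let $\lambda_k=k-0.3\cdot\mathbf 1\{k\in K\}$ for $k\in[2m]$. The link $g$ is continuous. It rises linearly from $P_{k-1}$ to $P_k$ on $[\lambda_k-0.1,\lambda_k]$ and is constant between these intervals and beyond them.

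**Demand.** The fractional part of $X+Z$ lies in $[0.5,0.55]\cup[0.8,0.85]$. So $X+Z$ never falls where $g$ is rising, and $V\in\{P_0,\dots,P_{2m}\}$.

For a customer of type $i$ and $k\in[2m]$, the event $V\ge P_k$ occurs exactly when
$$S\ge k-i,\qquad\text{or}\qquad S=k-i-1\in J\ \text{ and }\ k\in K .$$
The second alternative requires $k=k_a$ and $k_a-k_b=i-b$ for some $a,b\in[C]$. By (5), this forces $a=b=i$.

Thus demand at $P_k$ equals $\min\{1,e^{-(k-i)/m}\}$, except that it is multiplied by $e^{1/m}$ at $k=k_i$. The price $P_{k_i}$ earns $e^{(i+1)/m-3}$, and every other $P_k$ earns at most $e^{i/m-3}$.

A price in $I_k=(P_{k-1},P_k]$ has the same demand as $P_k$. Prices up to $P_0$ earn at most $e^{-3}$, and prices above $P_{2m}$ earn nothing. So every price outside $I_{k_i}$ loses at least $e^{-3}/m$ on type $i$.

**Information.** We use the change-of-measure argument of Auer et al. (2002). Draw $(k_1,\dots,k_C)$ uniformly subject to (5). Fix $i$ and condition on the other coordinates. Then $k_i$ is uniform on a set $\mathcal K$ of size at least $m-2C^2=m/2$.

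Let $\mathbb P_k$ be the law of the history when $k_i=k$. Let $\mathbb P_0$ be its law when the elements indexed by $i$ are omitted from $K$ and $J$. Let $T_k$ count the rounds with type $i$ and price in $I_k$.

The two models have different purchase probabilities only in the rounds counted by $T_k$. In those rounds, both probabilities lie in $[e^{-2},e^{-1/2}]$ and differ by at most $1/m$. The Bernoulli bound $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ and the chain rule give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le9\,\mathbb E_0[T_k]/m^2 .$$

Given the past, the probability that a round is counted by $T_k$ lies in $[0,1/C]$. It is the same function of the history in both models. Therefore
$$\mathbb E_k[T_k]\le\mathbb E_0[T_k]+\frac nC\,\mathrm{TV}(\mathbb P_0,\mathbb P_k).$$
We also have $\sum_k\mathbb E_0[T_k]\le n/C$. Pinsker's and Jensen's inequalities now give
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb E_k[T_k]\le\frac nC\left(\frac2m+3\sqrt{\frac n{Cm^3}}\right)\le\frac n{2C},$$
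because $m\ge16$ and $Cm^3=64C^7\ge192n$.

Each type arrives $n/C$ times in expectation. Summing over the types, the expected regret averaged over instances is at least $n/(2e^3m)$. Since $m\le16(3n)^{2/7}$, this exceeds $n^{5/7}/1000$.

**Rescaling.** Divide $X$ and $Z$ by $m$, and replace $g(s)$ by $g(ms)$. The valuations do not change, and now $X\in[0,1]$ and $Z\in[0,3]$. Each value of $S$ has probability at most $1/m$ and is spread over its own interval of length $0.05/m$, so the density is at most $20$. Each rise of $g$ has height at most $e^{-1}/m$ and length $0.1/m$, so $g$ is $4$-Lipschitz. $\blacksquare$

## Appendix D: Extensions

### D.1 Nonlinear and sparse indices

Linearity of $u$ was used only to bound the VC dimension of $\mathcal H$. Suppose $V=g(f(X)+Z)$, where $f$ lies in a known class whose sets $\{f\ge z\}$ have VC dimension $O(d)$, subject to the usual measurability conditions. Then Theorem 1 holds with the same proof. For an $s$-sparse coefficient vector in $\mathbb R^d$, the bound becomes $\tilde O\big((s\ln(ed))^{2/7}n^{5/7}\big)$.

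### D.2 Strictly increasing links

The $n^{5/7}$ lower bound persists if the link must be strictly increasing. Add $\delta/(1+e^{-s})$ to the link $g(s)$ of Appendix C. The oracle's revenue does not decrease. On each sample path, the $n$ prices posted under $g$ receive the same answers under the new link once $\delta$ is small enough. By dominated convergence, the policy's expected revenue tends to its original value as $\delta\downarrow0$.

### D.3 Adversarial covariates

The i.i.d. assumption on covariates cannot simply be dropped from Theorem 1. Take $d=1$, $\theta_0=1$ and $Z=0$. Draw $\xi$ uniformly from $[0,1]$, and let $g$ equal $1/2$ below $\xi$ and $1$ elsewhere. Let $X_t$ be the midpoint of the dyadic interval of length $2^{1-t}$ that contains $\xi$.

Given the past and $X_t$, the valuation is equally likely to be $1/2$ or $1$. Every price earns at most $1/2$ in expectation, while the oracle earns $3/4$. Every policy therefore has expected regret at least $n/4$ for some $\xi$.
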